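# On Asymptotically Gaussian Prediction Errors in Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian optimization (BO) reports the uncertainty of its predictions through a Gaussian process (GP) posterior. If the samples are chosen independently of Gaussian noise, the noise part of the prediction error is Gaussian, and a pointwise bound holds with a constant multiple of the posterior standard deviation. For general adaptive sampling this bound is false. We ask whether it becomes true in the limit along the upper confidence bound algorithm GP-UCB with a logarithmic exploration parameter. We prove that it does, for the squared exponential kernel and sufficiently smooth Matérn kernels, and for every nondegenerate objective in the reproducing kernel Hilbert space with a unique interior maximizer. The noise part of the error is asymptotically Gaussian at every point, and GP credible intervals have asymptotic frequentist coverage. We also obtain Gaussian limits for the estimated maximum and maximizer, and the almost sure asymptotics of the cumulative regret with its exact constant.

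## 1. Introduction

Bayesian optimization (BO) fits a Gaussian process (GP) to noisy evaluations of an expensive function and lets the fit choose the next evaluation. We consider the problem

$$\underset{x\in C}{\text{maximize}}\ f(x),\qquad C=[0,r]^d,\tag{1.1}$$

in the frequentist setting, where $f$ is a fixed element of the reproducing kernel Hilbert space (RKHS) of the GP kernel.

The GP-UCB algorithm of [1] samples a maximizer of $\mu_{t-1}+\beta_t^{1/2}\sigma_{t-1}$, where $\mu_t$ and $\sigma_t$ are the posterior mean and standard deviation. In [2], the cumulative regret is bounded by $\mathcal O(\gamma_T\sqrt T)$ when $\beta_t$ has the order of the maximum information gain $\gamma_t$. In the Bayesian setting, $\beta_t$ of order $\log t$ suffices. There, the concentration of the samples near the maximizer is used in [3, 4] to prove bounds close to $\sqrt T$.

In [5], Wang, Wang, Petra and Chiang proposed a logarithmic $\beta_t$ for the frequentist setting with Gaussian noise. They write the noise part of $\mu_t(x)$ as $e_t(x)=h_t(x)^T\epsilon_{1:t}$ and use

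$$e_t(x)\sim\mathcal N\big(0,\sigma_\epsilon^2|h_t(x)|^2\big).\tag{1.2}$$

From (1.2) they derive that, at given $x$ and $t$ and with probability at least $1-\delta$,

$$|f(x)-\mu_t(x)|\le\Big(B+c_\sigma\sqrt{2\log(1/\delta)}\Big)\sigma_t(x).\tag{1.3}$$

Here $B$ bounds the norm of $f$, and $c_\sigma=\sigma_\epsilon/\sigma$ is the ratio of the true noise level to the assumed one. The multiplier in (1.3) does not grow with $t$, and [5] points to asymptotic analysis as an application.

Statement (1.2) treats the weights $h_t(x)$ as fixed. This is valid when the samples are independent of the noise, and in that case (1.3) was already known [6]. Under GP-UCB the weights depend on the noise, so the argument does not apply. For some kernels and adaptive designs, the multiplier at a given point must have order $\sqrt{\gamma_t}$ even with Gaussian noise [7, 8]. Those designs are built to bias the estimate, which leaves a different question open:

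*Along GP-UCB itself, with the logarithmic parameter of [5], are (1.2) and (1.3) true for large $t$?*

The closest results are finite-dimensional. In [9], least squares is shown to be asymptotically Gaussian when the design matrix is asymptotically deterministic. This property is proved for UCB with independent arms in [10] and for linear UCB on the unit ball in [11]. Limits of the linear UCB design in a small-gap regime are studied in [12]. For a GP, the number of relevant directions grows with $t$, and their information grows at rates ranging from $t$ down to $\log t$. We know of no limit law for the GP posterior mean along GP-UCB.

We answer the question positively for smooth kernels and nondegenerate objectives, without modifying the algorithm. There are three contributions, compared with earlier work in Table 1.

First, we prove that $\sup_x|f(x)-\mu_t(x)|/\sigma_t(x)=o(\sqrt{\log t})$ almost surely (Theorem 3.4). Thus every logarithmic parameter is eventually valid, whatever its leading constant.

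Second, we prove that the cumulative regret satisfies, almost surely (Theorem 4.5),

$$R_T\sim\frac{d}{\sqrt{2(d+2)}}\ \sigma\sqrt{\beta_TT}.$$

Third, we prove that $e_T(x)/(\sigma_\epsilon|h_T(x)|)$ converges in law to $\mathcal N(0,1)$ at every $x\in C$ (Theorem 5.4). This is the main result. It implies that (1.3) holds for all large $t$, even with $B$ removed (Corollary 5.5). Sub-Gaussian noise suffices, which confirms in this setting the suggestion in [5, Remark 3.4] that a central limit theorem could replace Gaussianity.

| | Setting | Pointwise limit law | Regret, squared exponential kernel |
|---|---|---|---|
| [10], [11] | independent arms; linear model on a ball | Gaussian | – |
| [2] | RKHS, $\beta_t\asymp\gamma_t$ | – | $\mathcal O(\sqrt T\log^{d+1}T)$ |
| [3], [4] | Bayesian, $\beta_t\asymp\log t$ | – | $\mathcal O(\sqrt T\log T)$; $\sqrt{T\log T}(\log\log T)^{\mathcal O(1)}$ |
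| [5] | RKHS, $\beta_t\asymp\log t$ | uses (1.2) | $\mathcal O(\sqrt T\log^{(d+2)/2}T)$, from (1.2) |
| This paper | RKHS, $\beta_t\asymp\log t$ | Gaussian at every point | order $\sqrt{T\log T}$, exact constant |

*Table 1. The frequentist bounds in [2, 5] are stated uniformly over an RKHS ball. Our results are asymptotic, for each fixed nondegenerate objective.*

Section 2 gives the setting. Section 3 bounds the prediction error on all of $C$. Section 4 determines the design near the maximizer and the regret. Section 5 proves the limit laws, and Section 6 concludes.

## 2. Background

### 2.1. Gaussian process

We observe $y_t=f(x_t)+\epsilon_t$. Let $K_t=[k(x_i,x_j)]_{i,j\le t}$ and $k_t(x)=[k(x_i,x)]_{i\le t}$. For an assumed noise level $\sigma>0$, set

$$h_t(x)=(K_t+\sigma^2I)^{-1}k_t(x),\qquad \mu_t(x)=h_t(x)^Ty_{1:t},\qquad \sigma_t^2(x)=k(x,x)-k_t(x)^Th_t(x),$$

and $e_t(x)=h_t(x)^T\epsilon_{1:t}$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the norm of the RKHS $\mathcal H$ of $k$ on $C$, or for an operator norm.

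Dividing $f$ and the noise by $\sigma$, and $k$ by $\sigma^2$, changes neither $h_t$ nor the samples of GP-UCB. **All proofs therefore take $\sigma=1$.**

Put $\varphi(x)=k(x,\cdot)$ and

$$G_t=\sum_{s\le t}\varphi(x_s)\otimes\varphi(x_s),\qquad V_t=I+G_t,\qquad S_t=\sum_{s\le t}\epsilon_s\varphi(x_s).$$

The inner product $\langle g,g'\rangle_t=\langle g,V_tg'\rangle$ has norm $\|g\|_t^2=\|g\|^2+\sum_{s\le t}g(x_s)^2$. The standard ridge regression identities are

$$\sigma_t(x)=\|V_t^{-1/2}\varphi(x)\|=\sup_{\|g\|_t\le1}g(x),\qquad e_t=V_t^{-1}S_t,\qquad \mu_t-f=e_t-V_t^{-1}f.\tag{2.1}$$

The entries of $h_t(x)$ are the values of $V_t^{-1}\varphi(x)$ at $x_1,\dots,x_t$. Hence, for every $g\in\mathcal H$,

$$|h_t(x)|\le\sigma_t(x),\qquad \Big|g(x)-\sum_{s\le t}h_t(x)_s\,g(x_s)\Big|\le\|g\|\,\sigma_t(x).\tag{2.2}$$

For a closed subspace $F\subset\mathcal H$, let $\sigma_t^F(x)$ be the supremum in (2.1) restricted to $F$. Let $\tau_t^F(x)$ be the supremum restricted to the $\langle\cdot,\cdot\rangle_t$-orthogonal complement of $F$. Then

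$$\sigma_t(x)^2=\sigma_t^F(x)^2+\tau_t^F(x)^2.\tag{2.3}$$

### 2.2. Upper confidence bound

**Algorithm 1 (GP-UCB).**

1. Evaluate $f$ at fixed points $x_1,\dots,x_{T_0}$.
2. For each $t>T_0$, choose $x_t\in\operatorname{argmax}_{x\in C}\{\mu_{t-1}(x)+\beta_t^{1/2}\sigma_{t-1}(x)\}$ by a fixed measurable rule, and observe $y_t$.

The sequence $\beta_t\ge0$ is deterministic and satisfies, for some $a>0$,

$$\beta_t^{1/2}=\kappa_t+\mathcal O(1),\qquad \kappa_t=\sqrt{a\log t}.\tag{2.4}$$

The parameter of [5, Theorem 4.4], with their choice $\pi_t=\pi^2t^2/6$, satisfies (2.4) with $a=4(d+1)c_\sigma^2$ for every $B$ and $\delta$.

### 2.3. Cumulative regret

Let $x^*$ maximize $f$, and put $\Delta(x)=f(x^*)-f(x)$ and $R_T=\sum_{t\le T}\Delta(x_t)$. We abbreviate $w_t=\sigma_{t-1}(x_t)$. The determinant formula for rank-one updates gives

$$\log\det V_t=\sum_{s\le t}\log(1+w_s^2).\tag{2.5}$$

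Since $w_s$ is bounded, each term is comparable to $w_s^2$.

### 2.4. Basic assumptions

The following assumptions hold throughout. The constant $K_0$ is absolute and is fixed below.

**Assumption 2.1.** The kernel is stationary. Its spectral density is positive and has finite moments of order $2m$ for an integer $m\ge K_0d$.

This covers the squared exponential (SE) kernel, with any $m$, and Matérn kernels with $\nu>K_0d+1$. It implies that $\varphi:C\to\mathcal H$ is of class $C^m$, so the RKHS norm controls the $C^m$ norm. Positivity of the density makes distinct evaluations of values and derivatives linearly independent. We may therefore prescribe finitely many of them for an element of $\mathcal H$.

A *face* of $C$ is obtained by fixing some coordinates, possibly none, at $0$ or $r$.

**Assumption 2.2.** The objective $f\in\mathcal H$ has a unique maximizer $x^*$, which lies in the interior of $C$. On each closed face of positive dimension, the Hessian along the face is nonsingular wherever the gradient along the face vanishes.

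This is a Morse condition. It allows any finite number of local maxima and saddles.

**Assumption 2.3.** The noise is i.i.d. with mean zero and variance $\sigma_\epsilon^2>0$. For some $\bar\sigma$, it satisfies $\mathbb Ee^{u\epsilon_1}\le e^{\bar\sigma^2u^2/2}$ for all real $u$.

**Conventions.** The letter $c$ denotes deterministic constants that may depend on the problem and on the algorithm's parameters. We put

$$L=L_t=\log t,\qquad \alpha=\frac d{2m-4},\qquad \theta_t=L_t^{K\alpha-1/2}.$$

The letter $K$ denotes absolute constants, independent of $m$ and $d$, which may increase from line to line. We write $X_t\lesssim Y_t$ if, almost surely, $X_t\le L^{K\alpha}Y_t$ for all large $t$. Constants and powers of $\log L$ are absorbed by this notation. Only finitely many exponents $K\ge1$ occur, and we fix $K_0$ so that $K\alpha<1/100$ for all of them. "Eventually" means almost surely for all large $t$.

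## 3. Prediction error bound along GP-UCB

In this section we do not assume that the confidence bounds used by the algorithm are valid. We start from the self-normalized inequality in Hilbert space, applied to the features $U\varphi(x_s)$.

**Lemma 3.1** ([13]; see also [14]). *Let $U$ be a deterministic bounded self-adjoint operator on $\mathcal H$, and put $A_t=UG_tU$. With probability at least $1-\delta$, for all $t$,*

$$\|(I+A_t)^{-1/2}US_t\|^2\le\bar\sigma^2\big(\log\det(I+A_t)+2\log(1/\delta)\big).$$

### 3.1. Location of the samples

Let $Z$ consist of the vertices of $C$ and the critical points of $f$ on all faces. By Assumption 2.2 and compactness, $Z$ is finite, and on each face $C'$,

$$\operatorname{dist}(x,Z\cap C')\le c\,|\nabla_{C'}f(x)|,\qquad x\in C'.\tag{3.1}$$

Put $Q_t=\sum_{s\le t}\operatorname{dist}(x_s,Z)^4$.

**Lemma 3.2.** *If $U$ is bounded and self-adjoint and $0\preceq A\preceq UG_tU$, then*

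$$\log\det(I+A)\le c\,(1+\|U\|^2Q_t)^\alpha\log(2+\operatorname{tr}A).$$

*Proof.* For $\eta\in(0,1]$, take an $\eta$-net of $C$ that contains $Z$ and has at most $c\eta^{-d}$ points. Let $W$ be spanned by the derivatives of $\varphi$ of order less than $m$ at these points. Taylor's formula at the nearest net point gives

$$\operatorname{dist}(\varphi(x),W)\le c\,\eta^{m-2}\operatorname{dist}(x,Z)^2.$$

The compression of $A$ to $(UW)^\perp$ therefore has trace at most $c\|U\|^2\eta^{2m-4}Q_t$. This trace bounds the sum of the eigenvalues of $A$ after the largest $\dim W$. Thus

$$\log\det(I+A)\le c\eta^{-d}\log(1+\operatorname{tr}A)+c\|U\|^2\eta^{2m-4}Q_t.$$

Choose $\eta^{-(2m-4)}=1+\|U\|^2Q_t$. ∎

The next lemma shows that GP-UCB samples a point of small variance only near $Z$. It uses nothing but the maximality of the acquisition function. In a related spirit, [15] uses curvature of the action set to analyze linear UCB without valid confidence sets.

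**Lemma 3.3.** *Let $b_t=1+\beta_t^{1/2}+\|f\|+\|e_{t-1}\|_{t-1}$ and $\psi=V_{t-1}^{-1/2}\varphi$. For every $t$ there is $y\in Z$ such that*

$$\|\psi(y)\|+\sum_{i=1}^d|x_{t,i}-y_i|\,\|\partial_i\psi(y)\|+|x_t-y|^2\le c\,b_t^4w_t.\tag{3.2}$$

*Proof.* Since $\|V_{t-1}\|\le ct$, we have $w_t\ge c^{-1}t^{-1/2}$. Any fixed number of initial steps is thus covered by the constant, and we may assume $t>T_0$ and $\beta_t\ge1$. Write $x=x_t$, $w=w_t$, $b=b_t$ and $\mu=\mu_{t-1}$. By (2.1), $\|\mu-f\|_{t-1}\le b$. The second derivatives of $\mu$ are therefore at most $cb$, and those of $\psi$ are at most $c$.

Let $\eta_i=\min\{\sqrt w,x_i,r-x_i\}$, and let $x^\pm$ be $x$ shifted by $\pm\eta_i$ in coordinate $i$. Then

$$\|\psi(x^+)\|+\|\psi(x^-)\|\ge\|\psi(x^+)-\psi(x^-)\|\ge2\eta_i\|\partial_i\psi(x)\|-c\eta_i^2.$$

The average of the acquisition function at $x^\pm$ is at most its value at $x$. Since $\eta_i^2\le w$, this gives

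$$\eta_i\|\partial_i\psi(x)\|\le cbw.\tag{3.3}$$

Call $i$ *free* if $\eta_i=\sqrt w$. In a free coordinate the derivative of the acquisition function vanishes, so

$$|\partial_if(x)|\le|\partial_i(f-\mu)(x)|+\beta_t^{1/2}\|\partial_i\psi(x)\|\le2b\|\partial_i\psi(x)\|\le cb^2\sqrt w.$$

Move each remaining coordinate to its nearest endpoint, a distance $\eta_i<\sqrt w$. The resulting point lies in a face whose directions are the free coordinates. By (3.1), this face contains $y\in Z$ with $|x_i-y_i|\le cb^2\eta_i$ for every $i$. Hence $|x-y|^2\le cb^4w$, and (3.3) gives $|x_i-y_i|\|\partial_i\psi(x)\|\le cb^3w$. Expanding $\psi(y)$ and $\partial_i\psi(y)$ around $x$ proves (3.2). ∎

### 3.2. Prediction error on the whole set

**Theorem 3.4.** *We have $\|e_t\|_t\lesssim1$ and $\log\det V_t\lesssim L$. In particular, eventually,*

$$|f(x)-\mu_t(x)|\le(\log t)^{K\alpha}\sigma_t(x)\qquad\text{for all }x\in C.$$

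*For the SE kernel the multiplier can be taken to be $(\log t)^{o(1)}$.*

*Proof.* Put $\Xi_t=L+\log\det V_t$. Apply Lemma 3.1 with $U=I$ and let $\delta\to0$. It follows that $\max_{s\le t}b_s^2\le c\,\Xi_t$ eventually. By (3.2) and (2.5),

$$Q_t\le c\sum_{s\le t}b_s^8w_s^2\le c\,\Xi_t^5.$$

Lemma 3.2 with $A=G_t$ gives $\Xi_t\le c\,\Xi_t^{5\alpha}L$. As $5\alpha\le1/2$, we obtain $\Xi_t\le cL^2$, then $\Xi_t\lesssim L$, and

$$Q_t+\sum_{s\le t}b_s^8w_s^2\le cL^{10}.\tag{3.4}$$

Lemma 3.2 now has a consequence that we use repeatedly:

$$\log\det(I+A)\lesssim1\quad\text{uniformly over }0\preceq A\preceq UG_tU\text{ with }\|U\|,\ \operatorname{tr}A\le L^{K}.\tag{3.5}$$

To bound $e_t$, we use a dyadic peeling over regularizers, as is usual for iterated logarithm bounds (see [16]). List the vectors $\varphi(y)$ and $\partial_i\varphi(y)$, $y\in Z$, as $\chi_1,\dots,\chi_n$. For $j\in\mathbb Z^n$, put

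$$J_j=I+\sum_{l\le n}4^{j_l}\chi_l\otimes\chi_l,\qquad \delta_j=\delta\prod_{l\le n}\frac1{3(1+|j_l|)^2}.$$

Since $\sum_j\delta_j\le\delta$, Lemma 3.1 holds for all pairs $(U,\delta)=(J_j^{-1/2},\delta_j)$ together, with probability at least $1-\delta$.

At time $t$, choose $j$ with $2^{-j_l-1}<\|V_t^{-1/2}\chi_l\|\le2^{-j_l}$, and write $J=J_j$. Then $|j_l|\le cL$. Also $4^{j_l}\chi_l\otimes\chi_l\preceq V_t$, so $J+G_t\preceq(n+1)V_t$. For $s\le t$,

$$\|J^{-1/2}\chi_l\|\le2^{-j_l}\le2\|V_{s-1}^{-1/2}\chi_l\|.$$

Expand $\varphi(x_s)$ to first order at the point $y$ of Lemma 3.3. This gives $\|J^{-1/2}\varphi(x_s)\|\le cb_s^4w_s$. By (3.4), the operator $A=J^{-1/2}G_tJ^{-1/2}$ has trace at most $cL^{10}$. Therefore, by (3.5),

$$\|e_t\|_t^2\le(n+1)\|(J+G_t)^{-1/2}S_t\|^2\le c\big(\log\det(I+A)+\log L+\log(1/\delta)\big)\le L^{K\alpha}$$

for large $t$. Let $\delta\to0$ and use (2.1). For the SE kernel, $\alpha$ can be arbitrarily small. ∎

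## 4. Exact cumulative regret of GP-UCB

Put $\mathbf H=-\nabla^2f(x^*)$, which is positive definite. We use the coordinates $z=(\mathbf H/2)^{1/2}(x-x^*)$ and write $z_t$ for the coordinates of $x_t$. Then $\Delta=|z|^2+\mathcal O(|z|^3)$, and $\Delta$ is comparable to $|z|^2$ on $C$.

By Theorem 3.4, (2.4) and the choice of $x_t$, eventually

$$(1-\theta_t)\kappa_t\sigma_{t-1}(x)-\Delta(x)\le(1+\theta_t)\kappa_tw_t-\Delta(x_t)\qquad\text{for all }x\in C.\tag{4.1}$$

The noise enters this section only through (3.5), (4.1) and the bound $\log\det V_t\lesssim L$.

### 4.1. Posterior variance and sample counts

**Lemma 4.1.** *Eventually, for all $x\in C$,*

$$\Delta(x_t)\le(1+\theta_t)\kappa_tw_t,\qquad \sigma_{t-1}(x)\le(1+\theta_t)\frac{\Delta(x)}{\kappa_t}+\frac{L^{K\alpha}}{\sqrt t}\le\frac c{\sqrt L}.\tag{4.2}$$

*Moreover, with $\mathcal B_t=\{s\le t:|z_s|\ge L_t^{-2}\}$,*

$$\sum_{s\le t}|z_s|^2\lesssim(Lt)^{1/2},\qquad\sum_{s\le t}|z_s|^3\lesssim L^{3/4}t^{1/4},\qquad\sum_{s\le t}|z_s|^4\lesssim L^2,\tag{4.3}$$

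$$|\mathcal B_t|\lesssim L^{10},\qquad\sum_{s\in\mathcal B_t}w_s^2\lesssim1,\qquad\sum_{s\in\mathcal B_t}|z_s|^4\lesssim L.\tag{4.4}$$

*Proof.* The first bound is (4.1) at $x^*$. For large $t$, it implies $|z_s|^2\le c\kappa_tw_s$ for all $s\le t$, because the finitely many exceptional steps have $w_s>0$. Together with (2.5), this gives the last bound in (4.3).

Apply (4.1) at the time $t'\in(t/2,t]$ where $w_{t'}$ is smallest. Variances decrease and $\kappa_t/\kappa_{t'}=1+\mathcal O(1/L)$, so

$$\sigma_{t-1}(x)\le(1+\theta_t)\Delta(x)/\kappa_t+2w_{t'}.\tag{4.5}$$

By (2.5), $w_{t'}^2\lesssim L/t$. Hence $A=V_t^{-1/2}(G_{2t}-G_t)V_t^{-1/2}$ has trace $\sum_{t<s\le2t}\sigma_t(x_s)^2\lesssim L$. Now (3.5) and (2.5) give

$$\sum_{t<s\le2t}w_s^2\le c\log\det(I+A)\lesssim1.$$

Thus $w_{t'}^2\lesssim1/t$, and (4.5) proves (4.2). Hölder's inequality on dyadic blocks, with $|z_s|^2\le c\kappa_tw_s$, gives the first two bounds in (4.3).

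Finally, $|\mathcal B_t|\le L^8\sum_{s\le t}|z_s|^4$. Deleting observations increases variances, so $\sum_{s\in\mathcal B_t}\log(1+w_s^2)$ is at most the log determinant of $I+\sum_{s\in\mathcal B_t}\varphi(x_s)\otimes\varphi(x_s)$. Applying (3.5) proves (4.4). ∎

Call step $t$ *far* if $t\in\mathcal B_t$, and *near* otherwise. Every far step up to time $t$ lies in $\mathcal B_t$. By (4.4), eventually

$$\sum_{s>t,\ s\text{ far}}s^{-1/2}\le t^{-1/3}.\tag{4.6}$$

### 4.2. The design near the maximizer

Choose $p_0,\dots,p_d\in\mathcal H$ with $p_0=1+\mathcal O(|z|^3)$ and $p_i=z_i+\mathcal O(|z|^3)$. Let $E$ be their span, $p=(p_0,\dots,p_d)^T$, and $M_t=[\langle p_i,p_j\rangle_t]_{i,j}$. Then $\sigma_t^E(x)^2=p(x)^TM_t^{-1}p(x)$.

Our candidate for the limit of $M_t$ is

$$\bar M_t=\operatorname{diag}(t,\Lambda_t,\dots,\Lambda_t),\qquad\Lambda_t=\frac{\kappa_t\sqrt t}{2\lambda},\qquad\lambda=\sqrt{1+d/2}.$$

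We measure the distance to it by Stein's loss,

$$N_t=\bar M_t^{-1/2}M_t\bar M_t^{-1/2},\qquad\Psi_t=\operatorname{tr}(N_t-I-\log N_t)\ge0.$$

Let $D=\operatorname{diag}(1,\frac12,\dots,\frac12)$, so that $\operatorname{tr}D=\lambda^2$. Let $\omega_t$ be the uniform law on the sphere $|z|^2=\rho_t$, where $\rho_t=d\Lambda_t/(2t)$. This sphere lies in $C$ for large $t$. Define

$$\mathcal E_t=t\int(\tau_{t-1}^E)^2\,d\omega_t,\qquad\mathcal D_t=\operatorname{tr}(DN_{t-1})+2\lambda\sqrt{\operatorname{tr}(DN_{t-1}^{-1})+\mathcal E_t}-3\lambda^2.$$

For a positive definite $N$, Cauchy–Schwarz gives $\lambda\sqrt{\operatorname{tr}(DN^{-1})}\ge\operatorname{tr}(DN^{-1/2})$. Also $N+2N^{-1/2}-3I\succeq N-I-\log N\succeq0$ and $D\succeq I/2$. Hence

$$\mathcal D_t\ge\tfrac12\Psi_{t-1}+2\lambda\Big(\sqrt{\operatorname{tr}(DN_{t-1}^{-1})+\mathcal E_t}-\sqrt{\operatorname{tr}(DN_{t-1}^{-1})}\Big).\tag{4.7}$$

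**Lemma 4.2.** *Eventually, a far step satisfies $\Psi_t-\Psi_{t-1}\le ct^{-1/2}$, and a near step satisfies*

$$\Psi_t-\Psi_{t-1}\le\frac{c\theta_t}t-\frac{\mathcal D_t}{2t}+\Big[(1-\theta_t)w_t^2-\log\big(1+\sigma_{t-1}^E(x_t)^2\big)\Big].\tag{4.8}$$

*This holds for every sufficiently large exponent $K$ in $\theta_t$.*

*Proof.* The diagonal entries of $I-\bar M_t^{-1}\bar M_{t-1}$ equal those of $D/t$ up to factors $1+\mathcal O(1/L)$. Therefore

$$\Psi_t-\Psi_{t-1}=p(x_t)^T\bar M_t^{-1}p(x_t)-\log\big(1+\sigma_{t-1}^E(x_t)^2\big)-\frac{1+\mathcal O(1/L)}t\operatorname{tr}(DN_{t-1})+\frac{\lambda^2+\mathcal O(1/L)}t.\tag{4.9}$$

The claim for far steps follows at once. At a near step,

$$t\,p(x_t)^T\bar M_t^{-1}p(x_t)\le(1+\theta_t)\big(1+t\Delta(x_t)/\Lambda_t\big).$$

The second moment matrix of $(1,z)$ under $\omega_t$ is $t^{-1}D\bar M_t$. Thus $\int pp^Td\omega_t\succeq(1-\theta_t)t^{-1}D\bar M_{t-1}$. By (2.3), the sphere contains a point $x$ with

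$$t\,\sigma_{t-1}(x)^2\ge(1-\theta_t)\big(\operatorname{tr}(DN_{t-1}^{-1})+\mathcal E_t\big),\qquad\Delta(x)\le(1+\theta_t)\rho_t.$$

Use this point in (4.1). Since $\kappa_t\sqrt t/\Lambda_t=2\lambda$ and $1+t\rho_t/\Lambda_t=\lambda^2$, we get

$$1+\frac{t\Delta(x_t)}{\Lambda_t}\le(1+\theta_t)\big(\lambda^2+2\lambda\sqrt t\,w_t\big)-2\lambda(1-2\theta_t)\sqrt{\operatorname{tr}(DN_{t-1}^{-1})+\mathcal E_t}.$$

Finally, $2\lambda(1+\theta_t)^2\sqrt t\,w_t\le\lambda^2+c\theta_t+(1-\theta_t)tw_t^2$. Substituting these bounds in (4.9) and using $\mathcal D_t\ge0$ gives (4.8). ∎

The bracket in (4.8) accounts for uncertainty outside $E$. We first control it on average over time. This shows that the Hessian at $x^*$ is learned more accurately than the scale $L^{-1/2}$ in (4.2).

**Lemma 4.3.** *For large $T$, there is $t\in(\sqrt T,T]$ with $\Psi_{t-1}\lesssim L_T^{-1/2}$. Moreover, uniformly over $\|g\|_t\le1$,*

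$$|g(x^*)|\lesssim t^{-1/2},\qquad|\nabla g(x^*)|\lesssim(Lt)^{-1/4},\qquad\|\nabla^2g(x^*)\|\lesssim L^{-3/4}.\tag{4.10}$$

*Proof.* By (4.2), $|g|\lesssim t^{-1/2}$ on the ball $|z|^2\le\rho_t$. The third derivatives of $g$ are bounded, so central differences give the first two bounds in (4.10).

Put $\Gamma_t=\log\det V_t-\log\det M_t$, a nondecreasing sequence. Since $w_t^2\le c/L$, the bracket in (4.8) is at most $\Gamma_t-\Gamma_{t-1}$. Let $P_1$ be the orthogonal projection onto $\mathcal H_1=\{g:g(x^*)=0,\ \nabla g(x^*)=0\}$, and note that $\mathcal H=E\oplus\mathcal H_1$.

Take a finite-dimensional space containing $E$, $\mathcal H_1^\perp$ and $\varphi(x_1),\dots,\varphi(x_t)$. Complete $p_0,\dots,p_d$ to a basis of it with orthonormal vectors from $\mathcal H_1$. The Gram determinant of this basis in $\mathcal H$ is a fixed positive constant. Fischer's inequality for its $\langle\cdot,\cdot\rangle_t$-Gram matrix therefore gives

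$$\det V_t\le c\,\det M_t\,\det(I+P_1G_tP_1).$$

As $\|P_1\varphi(x)\|\le c|z|^2$, (4.3) and (3.5) yield $\Gamma_t\lesssim1$.

Sum Lemma 4.2 up to $T$, using (4.6) and $\Psi_T\ge0$. The sum of $\mathcal D_t/t$ over near steps is then $\lesssim L_T^{1/2}$. The sum of $1/t$ over near steps in $(\sqrt T,T]$ is at least $L_T/3$. So some $t\in(\sqrt T,T]$ has $\mathcal D_t\lesssim L^{-1/2}$. By (4.7), at this time $\Psi_{t-1}\lesssim L^{-1/2}$, $N_{t-1}=I+o(1)$ and $\mathcal E_t\lesssim L^{-1/2}$. In particular,

$$\sum_{s<t}|z_s|^2=(1+o(1))\,d\Lambda_t=(2+o(1))\,t\rho_t.\tag{4.11}$$

The norms $\|\cdot\|_t$ increase with $t$, and $L_t\ge L_T/2$. It thus suffices to prove the Hessian bound for $\|g\|_{t-1}\le1$ at this time. Elements of $E$ have zero Hessian at $x^*$, so we may assume that $g$ is $\langle\cdot,\cdot\rangle_{t-1}$-orthogonal to $E$. Let $q$ be the second-order Taylor polynomial of $g$ at $x^*$. Then

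$$\eta:=\|q\|_{L^2(\omega_t)}\le\sqrt{\mathcal E_t/t}+c\rho_t^{3/2}\lesssim L^{-1/4}t^{-1/2}.$$

Write $q=u(|z|^2-\rho_t)+q_0$, with $u\in\mathbb R$ and $q_0$ harmonic of degree at most two. Such polynomials are determined by their values on the sphere. Equivalence of norms and scaling give

$$|q_0(z)|\le c\eta(1+|z|^2/\rho_t),\qquad\|\nabla^2q_0\|\le c\eta/\rho_t.$$

Orthogonality to $p_0$ and (4.3) give $|\sum_{s<t}q(z_s)|\le c+c\sum_{s<t}|z_s|^3\le t^{1/3}$. With (4.11), this implies $|u|t\rho_t\le c\eta t+ct^{1/3}$. Hence $\|\nabla^2q\|\le c(\eta+t^{-2/3})/\rho_t\lesssim L^{-3/4}$. ∎

From now on, $F$ is the subspace of functions whose value, gradient and Hessian vanish at $x^*$. The next lemma shows that $E$ carries almost all of the variance at near steps, and $F$ does so at far steps. Write $\jmath(g)=(g(x^*),\nabla_zg(x^*))\in\mathbb R^{d+1}$.

**Lemma 4.4.** *Uniformly in $x\in C$,*

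$$\tau_t^E(x)\lesssim L^{-1/4}\sigma_t(x)+L^{-3/4}|z|^2+|z|^3,\tag{4.12}$$

$$\tau_t^F(x)\lesssim L^{-1/4}\sigma_t(x)+L^{-3/4}|z|^2+t^{-1/4}.\tag{4.13}$$

*Also, $|M_t^{1/2}\jmath(g)|\lesssim L^{-1/4}\|g\|_t$ for all $g$ that are $\langle\cdot,\cdot\rangle_t$-orthogonal to $E$.*

*Proof.* Let $W$ be $E$ or $F$. Let $g$ be $\langle\cdot,\cdot\rangle_t$-orthogonal to $W$, with $\|g\|_t\le1$. If $g=g_1+g_2$ with $g_1\in W$, then $\|g_1\|_t^2=-\langle g_1,g_2\rangle_t$. Hence

$$\|g_1\|_t\le\sup_{v\in W,\ \|v\|_t\le1}|\langle v,g_2\rangle_t|,\qquad|g(x)|\le\|g_1\|_t\,\sigma_t(x)+|g_2(x)|.\tag{4.14}$$

For $W=E$, take $g_1=\jmath(g)^Tp$, so that $\|g_1\|_t=|M_t^{1/2}\jmath(g)|$. By (4.10),

$$\|g_2\|\le c,\qquad|g_2|\lesssim L^{-3/4}|z|^2+|z|^3,\qquad\|v\|\lesssim t^{-1/4},\qquad|v|\lesssim t^{-1/2}+(Lt)^{-1/4}|z|.$$

Multiplying and summing with (4.3) gives $|\langle v,g_2\rangle_t|\lesssim L^{-1/4}$.

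For $W=F$, extend $p_0,\dots,p_d$ by fixed functions equal to $z_iz_j+\mathcal O(|z|^3)$, $i\le j$. Let $g_2$ be the combination with the same second-order Taylor polynomial as $g$. By (4.10),

$$\|g_2\|\lesssim L^{-3/4},\qquad|g_2|\lesssim t^{-1/2}+t^{-1/4}|z|+L^{-3/4}|z|^2.$$

Here $|v|\le c|z|^3$. By (4.3), the first two terms of $|g_2|$ contribute $\lesssim L^2t^{-1/4}$ to $\langle v,g_2\rangle_t$. For the third, use Cauchy–Schwarz on $\mathcal B_t$ and the pointwise bound elsewhere:

$$\sum_{s\le t}|v(x_s)||z_s|^2\le\Big(\sum_{s\in\mathcal B_t}|z_s|^4\Big)^{1/2}+cL^{-2}\sum_{s\le t}|z_s|^4\lesssim L^{1/2}.$$

Again $|\langle v,g_2\rangle_t|\lesssim L^{-1/4}$. All claims follow from (4.14). ∎

**Theorem 4.5.** *We have $\|N_T-I\|\lesssim L_T^{-1/4}$. Almost surely,*

$$\lim_{T\to\infty}\frac{R_T}{\sigma\sqrt{\beta_TT}}=\frac d{\sqrt{2(d+2)}}.$$

*Proof.* At a near step, $|z_t|<L^{-2}$ and $|z_t|^2\le c\kappa_tw_t$. So (4.12) gives $\tau_{t-1}^E(x_t)^2\lesssim L^{-1/2}w_t^2$. By (2.3) and $w_t^2\le c/L$, the bracket in (4.8) is nonpositive once $K$ is large enough. With (4.7),

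$$\Psi_t\le\Big(1-\frac1{4t}\Big)\Psi_{t-1}+\frac{c\theta_t}t\le\max\{\Psi_{t-1},4c\theta_t\}.$$

Start at the time given by Lemma 4.3, and bound the far steps by (4.6). This gives $\Psi_T\lesssim L_T^{-1/2}$, and hence the first claim. By (4.3),

$$R_T=\sum_{i=1}^d(M_T)_{ii}+\mathcal O\Big(1+\sum_{t\le T}|z_t|^3\Big)=(1+o(1))\,d\Lambda_T.\qquad∎$$

**Remark 4.6.** With the parameter of [5], the theorem gives

$$R_T\sim d\,\sigma_\epsilon\sqrt{\frac{2(d+1)}{d+2}\,T\log T}.$$

This does not depend on the kernel, the Hessian or $B$, and its order is below the rate stated in [5]. The local limit, with information $T$ on the value and equal information of order $\sqrt{\beta_TT}$ on each gradient coordinate, is the analogue of the one found in [11] for the unit ball.

## 5. Asymptotically Gaussian prediction error

We write $\Rightarrow$ for convergence in law and use the following case of the martingale central limit theorem.

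**Lemma 5.1** ([17, Corollary 3.1], with the Cramér–Wold device). *For each $T$, let $v_{T,s}$ be finitely many bounded random vectors. Suppose they are predictable for a filtration to which the noise is adapted and in which each $\epsilon_s$ is independent of the past. If $\max_s|v_{T,s}|\to0$ and $\sum_sv_{T,s}v_{T,s}^T\to I$ in probability, then $\sum_s\epsilon_sv_{T,s}\Rightarrow\mathcal N(0,\sigma_\epsilon^2I)$.*

### 5.1. Prediction error at the maximizer

**Theorem 5.2.** *Almost surely, $T\sigma_T(x^*)^2\to\sigma^2$ and $T|h_T(x^*)|^2\to1$. Also $\sqrt T\,e_T(x^*)\Rightarrow\mathcal N(0,\sigma_\epsilon^2)$. If $\hat x_T$ maximizes $\mu_T$, then*

$$\Big(\sqrt T\big(\mu_T(\hat x_T)-f(x^*)\big),\ \Big(\frac{2\sigma^2\beta_TT}{d+2}\Big)^{1/4}\mathbf H^{1/2}(\hat x_T-x^*)\Big)\Rightarrow\mathcal N(0,\sigma_\epsilon^2I_{d+1}).\tag{5.1}$$

*Proof.* The limit of $\sigma_T(x^*)$ follows from (2.3), (4.12) and $N_T\to I$. By (2.2) with $g=p_0$ and Cauchy–Schwarz, $|h_T(x^*)|\ge(1-o(1))T^{-1/2}$. The first bound in (2.2) gives the matching upper bound.

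Let $g$ be $e_T$ or $\mu_T-f$. In both cases $\|g\|_T\lesssim1$, and (2.1) gives

$$(\langle p_i,g\rangle_T)_i=\sum_{s\le T}\epsilon_sp(x_s)+\mathcal O(1).$$

The coefficients of the $\langle\cdot,\cdot\rangle_T$-projection of $g$ onto $E$ are $M_T^{-1}$ times this vector. The last claim of Lemma 4.4 controls the orthogonal part. Thus

$$\bar M_T^{1/2}\jmath(g)=N_T^{-1}\sum_{s\le T}\epsilon_s\bar M_T^{-1/2}p(x_s)+o(1)\Rightarrow\mathcal N(0,\sigma_\epsilon^2I_{d+1}),\tag{5.2}$$

by Lemma 5.1 and Theorem 4.5.

Now take $g=\mu_T-f$, and let $\hat z$ be the coordinates of $\hat x_T$. By maximality and (4.2),

$$\Delta(\hat x_T)\le g(\hat x_T)-g(x^*)\lesssim L^{-1/2}\Delta(\hat x_T)+T^{-1/2}.$$

So $|\hat z|^2\lesssim T^{-1/2}$, and $\hat x_T$ is eventually interior. By (4.10) and $\|g\|\lesssim1$, the Hessian of $g$ tends to zero uniformly on the segment from $x^*$ to $\hat x_T$. The equation $\nabla\mu_T(\hat x_T)=0$ then gives $2\hat z=\nabla_zg(x^*)+o(|\hat z|)$. It also gives

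$$\mu_T(\hat x_T)-\mu_T(x^*)=\mathcal O(|\hat z|^2)=\mathcal O_P(1/\Lambda_T)=o_P(T^{-1/2}).$$

Since $2\sqrt{\Lambda_T}\,\hat z=\sqrt{2\Lambda_T}\,\mathbf H^{1/2}(\hat x_T-x^*)$, (5.1) follows from (5.2). ∎

Thus $\max\mu_T$ estimates $\max f$ as accurately, to first order, as the average of $T$ observations taken at $x^*$. Together with Theorem 4.5, (5.1) also links simple and cumulative regret:

$$R_T\,\Delta(\hat x_T)\Rightarrow\tfrac d4\,\sigma_\epsilon^2\,\chi^2_d.$$

### 5.2. Prediction error at a general point

Away from $x^*$, the prediction is governed by the far steps, and we do not identify a limiting design. Instead we show that two runs with a common beginning collect almost the same information on $F$. One run can then supply weights that are independent of the later noise of the other.

In this subsection $L=\log T$ and $n=\lceil\exp(L^{3/4})\rceil$. Let $(\epsilon'_s)$ be an independent copy of the noise. Run Algorithm 1 a second time with the noise $\epsilon_1,\dots,\epsilon_n,\epsilon'_{n+1},\epsilon'_{n+2},\dots$, and mark its quantities with a prime. The two runs have the same law. Since $n\to\infty$, the eventual estimates above hold for both runs at all times $t\ge n$ with probability tending to one. Here $\lesssim$ refers to bounds that hold with probability tending to one.

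Let $P$ be the orthogonal projection of $\mathcal H$ onto $F$, and let $W_t=I+PG_tP$, acting on $F$. Then $\sigma_t^F(x)=\|W_t^{-1/2}P\varphi(x)\|$ and $\|P\varphi(x)\|\le c|z|^3$.

**Lemma 5.3.** *We have $\|(W_T')^{-1/2}W_T(W_T')^{-1/2}-I\|\lesssim L^{-3/16}$.*

*Proof.* We use the symmetric log determinant divergence (see [18]),

$$\mathcal S(W,W')=\log\det\frac{W+W'}2-\frac12\log\det W-\frac12\log\det W'=\sum_i\log\frac{1+\zeta_i}{2\sqrt{\zeta_i}}.$$

Here $\zeta_i$ are the eigenvalues of $(W')^{-1/2}W(W')^{-1/2}$, and every term of the sum is nonnegative. The comparison resembles the uniqueness argument for Moreau's sweeping process [19], with $\mathcal S$ in place of a squared norm.

At time $n$ the divergence is zero. At each later step, update one run and then the other. Suppose that $v\otimes v$, with $v=P\varphi(x_t)$, is added to $W$. Put $u=\langle v,W^{-1}v\rangle$ and $u'=\langle v,(W')^{-1}v\rangle$. Since $(W+W')^{-1}\preceq\frac14(W^{-1}+(W')^{-1})$, the change in $\mathcal S$ is

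$$\log\big(1+\langle v,(W+W')^{-1}v\rangle\big)-\tfrac12\log(1+u)\le\tfrac14(u'-u+u^2).\tag{5.3}$$

At a far step, $\Delta(x_t)$ and $w_t$ are at least negative powers of $L_t$, so terms of order $t^{-1/4}$ are negligible. Apply the variance bound in (4.2) to the other run, and the first bound in (4.2) to the run being updated. This gives

$$u'\le(1+\theta_t)\Delta(x_t)^2/\kappa_t^2\le(1+c\theta_t)w_t^2.$$

By (4.13), $\tau_{t-1}^F(x_t)\lesssim L_t^{-1/4}w_t$, so $(1-\theta_t)w_t^2\le u\le w_t^2\le c/L_t$. The change (5.3) is therefore at most $c\theta_nw_t^2$. By (4.4), the far steps contribute $\lesssim L^{-3/8}$ in total.

At a near step, the change is at most $\|v\|^2\le c|z_t|^6\le cL_n^{-4}|z_t|^4$. By (4.3), these steps contribute $\lesssim L^{-1}$.

The same bounds apply to the second run, because the first update only decreases variances. Hence $\mathcal S(W_T,W_T')\lesssim L^{-3/8}$. This forces $|\zeta_i-1|\lesssim L^{-3/16}$ for all $i$. ∎

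**Theorem 5.4.** *Under Assumptions 2.1–2.3, GP-UCB with any parameter sequence (2.4) satisfies, for every $x\in C$,*

$$\frac{e_T(x)}{\sigma_\epsilon|h_T(x)|}\Rightarrow\mathcal N(0,1).$$

*Moreover, almost surely,*

$$\sup_{x\in C}\frac{|\mu_T(x)-f(x)-e_T(x)|}{\sigma_T(x)}\to0.$$

*Proof.* By (2.1), the supremum is at most $\|V_T^{-1/2}f\|$. The operators $V_T^{-1/2}$ are contractions. By (4.2) they tend to zero on each $\varphi(y)$, and these vectors span a dense subspace. This proves the second claim.

The first claim at $x^*$ is part of Theorem 5.2, so fix $x\ne x^*$.

*Size of the weights.* Choose $v\in F$ with $v(x)=1$. By (4.3) and (4.4),

$$\sum_{s\le T}v(x_s)^2\le c\sum_{s\le T}|z_s|^6\lesssim L.$$

So (2.2), Cauchy–Schwarz and (4.2) give

$$L^{-1/2}\lesssim|h_T(x)|\le\sigma_T(x)\le cL^{-1/2}.\tag{5.4}$$

*Replacing the weights.* Put

$$g=V_T^{-1}\varphi(x),\qquad\tilde g=W_T^{-1}P\varphi(x),\qquad\bar g=(W_T')^{-1}P\varphi(x).$$

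The function $\tilde g$ is the $\langle\cdot,\cdot\rangle_T$-projection of $g$ onto $F$. Hence $\|g-\tilde g\|_T=\tau_T^F(x)\lesssim L^{-3/4}$ by (4.13). Lemma 5.3 gives $\|\tilde g-\bar g\|_T\lesssim L^{-3/16}\|\tilde g\|_T$. Therefore

$$\|g-\bar g\|_T\lesssim L^{-11/16},\qquad\|\bar g\|_T\le cL^{-1/2}.\tag{5.5}$$

By Theorem 3.4,

$$\Big|e_T(x)-\sum_{s\le T}\epsilon_s\bar g(x_s)\Big|=|\langle g-\bar g,e_T\rangle_T|\lesssim L^{-11/16}.\tag{5.6}$$

*Removing the common beginning.* We have $|\bar g(x_s)|\le cL^{-1/2}\min\{\sigma_T(x_s),|z_s|^3\}$. For $s\in\mathcal B_n$, (4.2) gives $\sigma_T(x_s)\le cL^{-1/2}|z_s|^2$. By (4.3) and (4.4) at time $n$,

$$\sum_{s\le n}\bar g(x_s)^2\lesssim L^{-1}\big(L_n/L+L_n^{-2}\big)\lesssim L^{-5/4}.\tag{5.7}$$

Apply Lemma 3.1 at time $n$ with $U=L^{1/8}P$ and $\delta=1/L$. The log determinant is $\lesssim1$ by (3.5) and (4.3). Since $\bar g\in F$, Cauchy–Schwarz gives

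$$\Big|\sum_{s\le n}\epsilon_s\bar g(x_s)\Big|\lesssim\Big(L^{-1/4}\|\bar g\|^2+\sum_{s\le n}\bar g(x_s)^2\Big)^{1/2}\lesssim L^{-5/8}.\tag{5.8}$$

By (5.4), the errors in (5.6) and (5.8) are $o_P(|h_T(x)|)$.

*The remaining martingale.* Put $\bar v=\sum_{s\le T}\bar g(x_s')^2$. Lemma 5.3 and (5.5) give

$$\Big|\sum_{s\le T}\bar g(x_s)^2-\bar v\Big|=|\langle\bar g,(W_T-W_T')\bar g\rangle|\lesssim L^{-19/16},\qquad\Big|\sum_{s\le T}\bar g(x_s)^2-|h_T(x)|^2\Big|\lesssim L^{-19/16}.$$

Also $\sup_C|\bar g|\le\|\bar g\|_T\sup_C\sigma_T\le c/L$. With (5.4) and (5.7), we conclude that, in probability,

$$\frac{|h_T(x)|^2}{\bar v}\to1,\qquad\frac1{\bar v}\sum_{n<s\le T}\bar g(x_s)^2\to1,\qquad\frac{\sup_C\bar g^2}{\bar v}\to0.$$

Both $\bar g$ and $\bar v$ are functions of the second run alone. The weights $\bar g(x_s)/\sqrt{\bar v}$, $n<s\le T$, are therefore predictable for the filtration generated by the whole sequence $\epsilon'$ and by $\epsilon_1,\dots,\epsilon_s$. To make them bounded, set them to zero on the event $\{\sup_C\bar g^2\ge\bar v\}$. This event depends only on the second run, and its probability tends to zero. Lemma 5.1 completes the proof. ∎

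**Corollary 5.5.** *Let $\Phi$ be the standard normal distribution function. For every $x\in C$ and $\zeta>0$,*

$$\liminf_{T\to\infty}\ \mathbb P\big\{|f(x)-\mu_T(x)|\le c_\sigma\zeta\,\sigma_T(x)\big\}\ge2\Phi(\zeta)-1.$$

*At $x=x^*$ the probability converges to the right side. For each $x$ and $\delta\in(0,1)$, the bound (1.3) holds with probability at least $1-\delta$ at every sufficiently large $t$, even with $B$ replaced by $0$.*

*Proof.* In the original units, (2.2) reads $\sigma_\epsilon|h_T(x)|\le c_\sigma\sigma_T(x)$. The ratio of the two sides tends to one at $x^*$ by Theorem 5.2. The first two claims now follow from Theorem 5.4. For the last, take $\zeta=\sqrt{2\log(1/\delta)}$ and use the strict inequality $2(1-\Phi(\zeta))<e^{-\zeta^2/2}$. ∎

**Remark 5.6.** When $\sigma=\sigma_\epsilon$, the interval in Corollary 5.5 is the ordinary GP credible interval. It is asymptotically valid on the same data that drove the optimization, with no debiasing, sample splitting or knowledge of $\|f\|$. This is consistent with [7, 8], which concern other designs and kernels.

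## 6. Conclusions

The Gaussian law (1.2) and the pointwise bound (1.3) can fail under adaptive sampling. We proved that both hold asymptotically along GP-UCB with a logarithmic exploration parameter, for smooth kernels and nondegenerate objectives. The same analysis gives the exact leading term of the cumulative regret and limit laws for the estimated maximum and maximizer.

The results concern a fixed objective, and the error terms in the proofs decay only as powers of $\log T$. They do not establish the finite-time bounds of [5] uniformly over an RKHS ball. We have not optimized $K_0$, so Matérn kernels of low smoothness, such as $\nu=5/2$, are not covered. Neither are boundary or degenerate maximizers, or Thompson sampling.
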